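# Shuffling Discriminator Augmentations without Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminator augmentation helps GANs learn from small datasets, provided that distinct distributions stay distinct after augmentation. This property survives composition in a fixed order. We ask what happens when the order is shuffled. For $n$ augmentations of positive type from a common compact group, such as uniform flips and rotations, each applied with probability $p$, we determine the worst case exactly. All such shuffled pipelines are non-leaking if and only if

$$p<p_n:=\min_{0\le R\le 1}\frac{1+(n-1)R^n}{1+R+\dots+R^{n-1}}=\frac{\log n+\log\log n+1+o(1)}{n}.$$

In a fixed order they are safe for every $p<1$. The result follows from a sharp matrix inequality: $1/(1-p_n)$ is the largest common bound on the condition numbers of $n$ positive definite matrices that forces their symmetrized product to be positive semidefinite. To our knowledge, this bound was previously known only for two matrices.

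## 1 Introduction

When training images are scarce, a GAN discriminator is commonly shown randomly transformed versions of both real and generated images [1, 2, 3]. The generator then has to match the data only after transformation. If two different distributions have the same transformed version, the augmentation is said to *leak*, and the training objective may no longer identify the data [1, 4].

In their work on adaptive discriminator augmentation (ADA), Karras et al. [1] avoid leaks with two rules: each transformation is sometimes skipped, and the transformations run in a fixed order. They study the first rule in detail. They also note that a mixture of safe augmentations can leak, but do not examine whether the order really has to be fixed. Shuffling it is a standard option in augmentation libraries, and it looks harmless because every individual order is safe.

In this paper we find exactly when shuffling is safe for a class of compact-group pipelines, which covers the flips, 90° rotations and hue rotations of ADA. The worst-case limit $p_n$ decreases with the number of augmentations, so that only about $\log n$ of them can be applied to an average image. The main step is an exact positivity threshold for symmetrized products of $n$ operators with a common spectral bound. The case $n=2$ follows from a 1962 theorem of Strang [5]. Outside the compact class, we show that the brightness and contrast augmentations of ADA leak at some $p<1$ when shuffled with each other.

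## 2 Leaks in shuffled pipelines

### 2.1 Shuffled augmentation

An augmentation defines a linear operator $\mathcal A_i$ on distributions over the image space $\mathbb R^d$. Applying it with probability $p$ gives $\mathcal T_i=(1-p)\mathcal I+p\mathcal A_i$. Drawing a uniformly random order for each image gives

$$\mathcal S=\frac1{n!}\sum_{\pi}\mathcal T_{\pi(1)}\cdots\mathcal T_{\pi(n)} .$$

The pipeline leaks if $\mathcal S\mathbf x=\mathcal S\mathbf y$ for some probability distributions $\mathbf x\ne\mathbf y$. We assume $n\ge2$ throughout.

We call a pipeline *compact* if two conditions hold:

- Each $\mathcal A_i$ applies a random element of one compact metrizable group $G$ acting continuously on images.
- The law $\mu_i$ of this element is of *positive type*, by which we mean that it is the law of $g^{-1}g'$ for some i.i.d. $g,g'$.

Uniform laws on closed subgroups qualify, as do centered Gaussian laws on one-parameter subgroups.

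In a unitary representation of $G$, such a law acts as $I-Q_i$ with $0\preceq Q_i\preceq I$. A fixed-order pipeline therefore acts as a product of operators that are invertible for all $p<1$. The shuffled pipeline acts as the self-adjoint operator

$$S(p)=\frac1{n!}\sum_\pi (I-pQ_{\pi(1)})\cdots(I-pQ_{\pi(n)})=\sum_w\frac{(-p)^{|w|}}{|w|!}Q_w. \tag{1}$$

Here $w$ ranges over words of distinct indices, including the empty word, and $Q_w=Q_{w_1}\cdots Q_{w_{|w|}}$. Since $S(0)=I$, the question is how soon an eigenvalue can reach zero.

### 2.2 Designing flips that leak

A *flip* applies a given involution with probability $1/2$. Take unit vectors $v_1,\dots,v_n$ with all pairwise inner products equal to $c\in(0,1)$, and use the reflections $I-2v_iv_i^{\mathsf T}$. On linear functions these flips have $Q_i=v_iv_i^{\mathsf T}$.

Put $e=\sum_i v_i$, and write

$$h=1+(n-1)c,\qquad R=1-pc,\qquad \sigma(R)=1+R+\dots+R^{n-1}.$$

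A nonempty word satisfies $Q_we=c^{|w|-1}h\,v_{w_1}$. Summing in (1) gives $S(p)e=F_p(c)e$, where $F_p$ is the polynomial

$$F_p(c)=\frac{hR^n-(1-c)}{nc}=\frac{1+(n-1)R^n-p\,\sigma(R)}{n}. \tag{2}$$

This eigenvalue vanishes when $p=\phi(R):=(1+(n-1)R^n)/\sigma(R)$, which explains the definition of $p_n$. The corresponding leak is large: a distribution on one half of a ball and its mirror image on the other half become indistinguishable.

## 3 The safe augmentation probability

Our main result is that no configuration fails earlier than this one.

**Theorem 1.** *Let $0\preceq Q_i\preceq I$ be self-adjoint operators on a Hilbert space. For $0\le p\le p_n$,*

$$S(p)\succeq(1-p/p_n)^n I .$$

*For every $p\in[p_n,1)$, some rank-one orthogonal projections on $\mathbb R^n$ make $S(p)$ singular. If $p>p_n$, they can also be chosen to give it a negative eigenvalue. As $n\to\infty$, $np_n=\log n+\log\log n+1+o(1)$.*

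Scaling each matrix to have norm one gives the statement about condition numbers in the abstract. For augmentations we obtain the following.

**Theorem 2.** *(a) Every shuffled compact pipeline of $n$ augmentations is non-leaking for $p<p_n$.*

*(b) For $d\ge n$ and every $p\in[p_n,1]$, some shuffled pipeline of $n$ reflection flips sends two mutually singular distributions to the same distribution.*

*(c) For every $\varepsilon>0$, at a sufficiently high resolution, some $n$ flips that only permute pixels leak when shuffled at some $p\in[p_n,p_n+\varepsilon)$.*

The proof of Theorem 1 treats an arbitrary family of projections as though it were equiangular, with the operator $C=(\sum_iQ_i-I)/(n-1)$ in place of the number $c$. We express $S(p)-F_p(C)$ exactly in terms of a single defect operator. This defect is positive semidefinite, because the positions in a random order are negatively correlated. Its failure to commute with $C$ causes a loss, which we show to be at most $F_p(C)$.

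Appendix A establishes the properties of $p_n$, Appendix B proves the inequality, and Appendix C returns to distributions.

## 4 Evaluation

### 4.1 Comparison with earlier bounds

| $n$ | 2 | 3 | 4 | 6 | 12 | 18 | 100 |
|---|---|---|---|---|---|---|---|
| $p_n$ (rounded) | 0.828 | 0.714 | 0.631 | 0.517 | 0.346 | 0.265 | 0.072 |

Karras et al. suggest $p<0.8$ as an empirical limit for their fixed-order pipeline. Three shuffled flips can already leak below that value.

The operator (1) is also the expected update over one epoch of random reshuffling on a quadratic objective. Work in that setting has mostly concerned its norm [6, 7, 8]. The closest results on positivity are these:

- Strang's theorem on Jordan products [5] gives $p_2=2\sqrt2-2$.
- Sun, Luo and Ye [9] use that theorem to bound the spectrum below by $-1/3$ for projections at $p=1$.
- Peng [10, Lemma 7] proves $S(p)\succeq0$ for $p\le1/(4n^2)$.
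- Liu [11] expands $S(p)$ around $\exp(-p\sum_i Q_i)$, with a remainder of order $np^2$ when that quantity is small. Although not stated there, this gives positivity up to $(1-o(1))\log n/n$.

Theorem 1 gives the exact threshold for every $n$. Equiangular configurations are familiar test cases in this literature [8, 12], and are extremal for a related two-factor inequality [13]. What is new here is their extremality for the positivity of the full product.

### 4.2 Brightness and contrast

The flips above were chosen to be bad, but shuffling also affects augmentations already in use. In ADA, brightness adds a centered Gaussian to all pixel values, and contrast multiplies them by the exponential of a centered Gaussian. In a fixed order they satisfy the non-leaking criteria of [1], even at $p=1$.

**Theorem 3.** *For any positive variances and unclamped pixel values, shuffled brightness and contrast leak at some $p\in[2\sqrt2-2,1)$. The leak occurs among distributions of constant gray images.*

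### 4.3 Other ways to randomize the order

Two alternatives keep compact pipelines non-leaking for all $p<1$. The first draws $n$ augmentations with replacement, as in RandAugment [14]. It acts as $(I-\frac pn\sum_iQ_i)^n\succeq(1-p)^nI$. The second follows a random order with its reverse, using fresh transformation parameters, in the manner of FlipFlop [15]. It acts as $\mathbb E[\Pi^*\Pi]\succeq(1-p)^{2n}I$, where $\Pi$ is the ordered product. The argument of Appendix C.1 applies to both.

## 5 Conclusions

Fixing the order is a real part of the non-leaking guarantee. For compact pipelines, shuffling reduces the guaranteed range from $p<1$ to exactly $p<p_n$.

This is a worst-case statement about identifiability, and we have not run training experiments. A given pipeline on a finite state space leaks at only finitely many values of $p$, and a given dataset need not be affected. The full ADA pipeline is not compact, and we do not determine its threshold. It would also be useful to find the best lower bound on $S(p)$ for $p<p_n$.

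## Broader impact

This work is theoretical. It identifies an implementation choice that can hide errors in a generated distribution from the discriminator, and gives inexpensive alternatives for compact pipelines.

## References

[1] T. Karras, M. Aittala, J. Hellsten, S. Laine, J. Lehtinen, T. Aila. Training generative adversarial networks with limited data. NeurIPS, 2020.

[2] S. Zhao et al. Differentiable augmentation for data-efficient GAN training. arXiv:2006.10738.

[3] N.-T. Tran et al. On data augmentation for GAN training. arXiv:2006.05338.

[4] A. Bora, E. Price, A. Dimakis. AmbientGAN: Generative models from lossy measurements. ICLR, 2018.

[5] W. G. Strang. Eigenvalues of Jordan products. Amer. Math. Monthly 69, 1962.

[6] B. Recht, C. Ré. Toward a noncommutative arithmetic-geometric mean inequality. COLT, 2012.

[7] Z. Lai, L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. ICML, 2020.

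[8] C. De Sa. Random reshuffling is not always better. NeurIPS, 2020.

[9] R. Sun, Z.-Q. Luo, Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. arXiv:1503.06387.

[10] B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620.

[11] X. Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053.

[12] C.-P. Lee, S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. arXiv:1607.08320.

[13] J. Zhao. Sharpness and rigidity of the two-factor Recht–Ré lower bound. arXiv:2610.00155.

[14] E. D. Cubuk, B. Zoph, J. Shlens, Q. V. Le. RandAugment. arXiv:1909.13719.

[15] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? arXiv:2102.09718.

## A Properties of the threshold

**Notation.** In this appendix $p=p_n$. We write $K(c)=1+(n-2)c$. A star marks evaluation at the point $c_*$ defined below.

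### A.1 The critical configuration

We have $\phi(0)=1$, $\phi<1$ on $(0,1)$, and $\phi\ge1$ on $[1,\infty)$. Thus $\phi$ attains its minimum over $[0,\infty)$ at some $r\in(0,1)$, and $p<1$. Since $\phi(r)>1-r$, the number $c_*=(1-r)/p$ lies in $(0,1)$.

By (2), $F_p$ and its derivative vanish at $c_*$. These two equations, with $r=1-pc_*$, give

$$h_*r^n=1-c_*,\qquad r=ph_*(1-c_*),\qquad 1/p=1+(n-1)c_*(1-c_*). \tag{3}$$

**Sharpness.** For $q\in(p,1)$ we have $F_q(c_*)<0$, since $\partial_qF_q(c)=-h(1-qc)^{n-1}$. Also $F_q(0)=1-q>0$, so $F_q$ has a root in $(0,c_*)$. Together with $F_p(c_*)=0$, Section 2.2 now supplies the examples in Theorem 1.

**Monotonicity.** Replacing $n$ by $n+1$ in $\phi(r)$ adds $r^n(1-npc_*)$ to the numerator and $r^n$ to the denominator. By (3), $1-npc_*<p$. Hence $p_{n+1}<p_n$.

**Asymptotics.** Evaluating $\phi$ at $R^n=1/(n+1)$ gives

$$p\le2\big(1-(n+1)^{-1/n}\big). \tag{4}$$

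By (3) and (4), $t=np$ lies in $[1,2\log(n+1)]$. We show below that $c_*>1/2$. Taking logarithms in $r^{1-n}=ph_*^2$ then yields

$$tc_*=\log n+\log t+2\log c_*+o(1).$$

So $t\to\infty$. By (3), $tc_*(1-c_*)\to1$, whence $c_*\to1$ and $tc_*=t-1+o(1)$. Therefore $t=\log n+\log\log n+1+o(1)$.

### A.2 Estimates used in the proof

**Step size.** For $0\le s\le p$ and $z=s/(2-s)$,

$$z+\frac{(n-1)(n-2)}{n}z^2\le1. \tag{5}$$

Indeed, (4) gives $(1+z)^n\le n+1$, so $z+(n-1)z^2\big(\frac12+\frac{(n-2)z}6\big)\le1$. This implies (5) if $(n-2)z\ge3-12/n$. Otherwise $z<3/n$, and the left side of (5) is at most $\frac3n(4-\frac{12}n)\le1$.

**Location of $c_*$.** Put $\mu=c/(1-c)$, $L=1+n\mu$ and $a=\mu(1+\mu)$. By (3), $c_*$ is a zero of

$$\Theta(c)=\log\frac h{1-c}-n\log\Big(1+\frac c{h(1-c)}\Big)=\log L-n\log(1+a/L).$$

We have $\Theta(0)=0$ and

$$\Theta'(c)=n(n-1)(1-2c)\Big(\frac1{h(1-c)}-\frac1{h(1-c)+c}\Big).$$

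Thus $c_*>1/2$, and $\Theta$ is positive on $(0,c_*)$ and negative on $(c_*,1)$.

At $c=8/11$, $\Theta$ is positive for $n=4,5$, because $35/3>(193/105)^4$ and $43/3>(217/129)^5$. For real $n\ge5$, the bound $\log(1+a/L)\le\frac12(\frac aL+\frac a{L+a})$ gives

$$\partial_n\Theta\ge\frac{\mu(L+a)-a-a^2/2}{L(L+a)}>0,$$

since $\mu=8/3$, $a<10$ and $L+a>24$. So $\Theta(8/11)>0$ for all $n\geq4$.

In the other direction, $\Theta(3/4)<0$ for $n=4$, as $13<(25/13)^4$. For $n\ge5$ we have $\Theta(\frac{n-2}{n-1})<0$, as $(n-1)^2<(7/4)^n$.

Evaluating $\phi$ at $1/2$, $3/5$ and $2/3$ gives $p_4\le0.64$, $p_5\le0.58$ and $p_7\le1/2$, respectively. With monotonicity and $r=1-pc_*$, these facts show that for $n\ge4$,

$$c_*\ge\tfrac8{11},\qquad r\ge\tfrac12,\qquad h_*\le\begin{cases}13/4,&n=4,\\ n-1,&n\ge5.\end{cases} \tag{6}$$

**A numerical bound.** For $n\ge4$,

$$\Big(1-\frac{2-p}n\Big)^n\le\frac5{22}\Big(1-\frac5{8n}\Big).$$

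For $n=4,5,6$, the bounds $p\le0.64,\,0.58,\,0.58$ put the left side below $0.190,\,0.189,\,0.198$. The right side exceeds $0.191,\,0.198,\,0.203$. For $n\ge7$ the left side is at most $e^{-3/2}e^{-9/(8n)}$, and we use $e^{-3/2}<5/22$ and $e^{-9/(8n)}\le1-5/(8n)$.

Since $c_*\ge8/11$, it follows that

$$M:=4\Big(1-\frac{2-p}n\Big)^n\le\frac{2K_*(2c_*-1)}{nc_*}. \tag{7}$$

## B Positivity up to the threshold

We prove the inequality in Theorem 1 by induction on $n$. A complex Hilbert space can be regarded as a real one, so we use real inner products.

**Notation.** For a set $U$ of indices, $S_U$ is (1) formed from the operators indexed by $U$. We write $S_i$ and $S_{ij}$ when only the displayed indices are *omitted*.

It suffices to prove $S(p_n)\succeq0$. Setting some $Q_i$ to zero then gives $S_U(p_n)\succeq0$ for every $U$. With $\lambda=p/p_n$,

$$S(p)=\sum_U\lambda^{|U|}(1-\lambda)^{n-|U|}S_U(p_n)\succeq(1-\lambda)^nI.$$

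To test a vector $v$, we may compress the $Q_i$ to the finite-dimensional span of the vectors $Q_wv$. This leaves every $Q_wv$ unchanged. In finite dimensions each $Q_i$ is a convex combination of orthogonal projections, and $S$ is affine in each $Q_i$. **We therefore assume that the $Q_i$ are orthogonal projections on a finite-dimensional space.**

Define

$$C=\frac{\sum_iQ_i-I}{n-1},\qquad D_i=Q_i-C,\qquad \Lambda(s)=\sum_{i\ne j}D_i\big(S_{ij}(s)-I\big)D_j .$$

We call the self-adjoint operator $\Lambda(s)$ the defect. The spectrum of $C$ lies in $[-\frac1{n-1},1]$. From $\sum_{i\ne k}D_i=I-Q_k$ and $\sum_iD_i=I-C$ we get

$$Q_k\sum_{i\ne k}D_i=0,\qquad\sum_{i\ne j}D_iD_j=(n-1)C(C-I),\qquad\sum_iD_i^2=(I-C)K(C). \tag{8}$$

### B.1 The defect is positive

We show that for $0\le s\le p_n$,

$$0\preceq\Lambda(s)\preceq\frac2{2-s}\sum_iD_i\big(I-S_i(s)\big)D_i. \tag{9}$$

Fix a vector $v$. Put $x_i=D_iv$, $z=s/(2-s)$, and $W=\sum_i\langle x_i,(I-S_i(s))x_i\rangle$. Each $S_i(s)$ is a contraction, so $W\ge0$.

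**Moving the indices into the word.** By (1),

$$\langle v,\Lambda v\rangle=\sum_{w\ne\emptyset}\frac{(-s)^{|w|}}{|w|!}\sum_{\substack{i,j\notin w\\ i\ne j}}\langle x_i,Q_wx_j\rangle .$$

Add and subtract the terms with $i=j$. Then apply the first identity in (8) at each end of $w$. This gives

$$\langle v,\Lambda v\rangle=W+\sum_{w\ne\emptyset}\frac{(-s)^{|w|}}{|w|!}\sum_{\substack{i\in w\\ i\text{ not first}}}\ \sum_{\substack{j\in w\\ j\text{ not last}}}\langle x_i,Q_wx_j\rangle. \tag{10}$$

The factor $1/|w|!$ is the probability that $w$ is increasing in a uniformly random order. We can therefore fix an order, sum over its increasing words without this factor, and average at the end.

Relabel the fixed order as $1,\dots,n$. Let $\Pi_{<i}$, $\Pi_{>i}$ and $\Pi_{ij}$ be the increasing products of $I-sQ_k$ over $k<i$, over $k>i$, and over $i<k<j$. Define

$$a_{ik}=\begin{cases}Q_k\Pi_{<k}^*x_i,&k<i,\\ Q_k\Pi_{>k}x_i,&k>i,\end{cases}\qquad e_i=\frac{s(2-s)}2\sum_{k\ne i}\|a_{ik}\|^2,$$

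$$\alpha_i=(I-\Pi_{<i}^*)x_i=s\sum_{k<i}a_{ik},\qquad\beta_i=(I-\Pi_{>i})x_i=s\sum_{k>i}a_{ik}.$$

Telescoping the standard identity $\|x\|^2-\|(I-sQ)x\|^2=s(2-s)\|Qx\|^2$ gives

$$m_i:=\langle x_i,(I-\Pi_{<i}\Pi_{>i})x_i\rangle=e_i+\tfrac12\|\alpha_i-\beta_i\|^2. \tag{11}$$

**Terms with $j<i$.** These contribute $X=s^2\sum_{j<i}\langle a_{ij},\Pi_{ji}a_{ji}\rangle$ to the sum in (10). The products are contractions, so $|X|\le z\sum_ie_i$.

**Terms with $i\le j$.** These contribute

$$Y=-s\sum_i\langle\alpha_i,b_i\rangle,\qquad\text{where } b_i=Q_i(\beta_i-u_i),\quad u_i=s\sum_{j>i}\Pi_{ij}Q_j\beta_j .$$

Since $\alpha_1=0$ and $b_n=0$, only $2\le i\le n-1$ matter. Let $\alpha,\beta,b$ be the stacked vectors over these interior indices.

We have $u_{n-1}=0$ and $u_{i-1}=u_i+sb_i$, so

$$\|u_{i-1}\|^2-\|u_i\|^2=2s\langle\beta_i,b_i\rangle-s(2-s)\|b_i\|^2 .$$

Summing over the interior indices gives $\|u_1\|^2\ge0$ on the left. For $s>0$ this implies $\|(2-s)b-\beta\|\le\|\beta\|$. Hence $|Y+z\langle\alpha,\beta\rangle|\le z\|\alpha\|\|\beta\|$, and

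$$-\tfrac z2\|\alpha+\beta\|^2\le Y\le\tfrac z2\|\alpha-\beta\|^2 .$$

**Averaging.** Cauchy–Schwarz gives $\|\alpha_i+\beta_i\|^2\le2z(n-1)e_i$. With (11),

$$-z\sum_im_i-(n-1)z^2\sum_{i\text{ interior}}m_i\ \le\ X+Y\ \le\ z\sum_im_i .$$

The value $m_i$ attached to an index depends only on the relative order of the other indices, which is independent of its own position. Thus $\sum_im_i$ has mean $W$, and the interior sum has mean $\frac{n-2}nW$. We conclude that

$$\Big(1-z-\frac{(n-1)(n-2)}nz^2\Big)W\le\langle v,\Lambda v\rangle\le(1+z)W.$$

Together with (5), this proves (9).

### B.2 Recovering the product from the defect

Differentiating (1) gives $S'=-\sum_iQ_iS_i=-\sum_iS_iQ_i$ and $nS-sS'=\sum_iS_i$. Apply these identities first to $S$ and then to each $S_i$:

$$Z:=(I-sC)S'+nCS=-\sum_iD_iS_i,$$

$$Z'(I-sC)+(n-1)ZC=\sum_{i\ne j}D_iS_{ij}D_j.$$

By (2), replacing $S(s)$ by $F_s(C)$ in the definition of $Z$ gives the constant $C-I$, which equals $Z(0)$. Put $N=S-F_s(C)$ and $Z_1=Z-(C-I)$. Both vanish at $s=0$, and by (8),

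$$(I-sC)N'+nCN=Z_1,\qquad Z_1'(I-sC)+(n-1)Z_1C=\Lambda .$$

We solve these equations in an eigenbasis of $C$. Consider an entry with row eigenvalue $c$ and column eigenvalue $c'$. The integrating factors are $(1-sc)^{-n}$ and $(1-sc')^{1-n}$, and they give

$$N(p)_{cc'}=\int_0^p k_s(c,c')\,\Lambda(s)_{cc'}\,ds, \tag{12}$$

where, with $\rho(c)=(1-pc)/(1-sc)$,

$$k_s(c,c')=\frac{(1-pc)^n}{(1-sc')^n}\int_s^p\frac{(1-uc')^{n-1}}{(1-uc)^{n+1}}du=\frac{p-s}{n(1-sc)(1-sc')}\sum_{a=0}^{n-1}\rho(c)^a\rho(c')^{n-1-a}.$$

For $c\neq c'$, both expressions equal $(\rho(c')^n-\rho(c)^n)/(n(c-c'))$. The case $c=c'$ follows by continuity.

**The cases $n=2,3$.** For $n=2$ the defect is zero. For $n=3$ it is $s\Delta$ for a fixed operator $\Delta$, and $\Delta\succeq0$ by (9). Equation (12) gives $N(p)=p^3\Delta/6+O(p^4)$. As $N$ is a polynomial of degree at most three, the error term is zero. In both cases $S(p_n)\succeq F_{p_n}(C)\succeq0$.

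### B.3 Reduction to a scalar inequality

From now on $n\ge4$, $p=p_n$ and $F=F_p$. Since $p_n<p_{n-1}$, induction gives $S_i(s)\succeq0$ for $s\le p$. By (8) and (9),

$$0\preceq\Lambda(s)\preceq\frac2{2-s}(I-C)K(C). \tag{13}$$

Let $\eta(c)=\rho(c)/\rho_*$ and $P_a^\pm=(I-sC)^{-1}\big(\eta(C)^a\pm\eta(C)^{n-1-a}\big)$. Then (12) reads

$$N(p)=\int_0^p\frac{(p-s)\rho_*^{n-1}}{4n}\sum_{a=0}^{n-1}\big(P_a^+\Lambda P_a^+-P_a^-\Lambda P_a^-\big)\,ds .$$

Use the lower bound in (13) on the first terms and the upper bound on the second. We obtain $S(p)\succeq F(C)-E(C)$, where

$$E(c)=\frac{(1-c)K(c)}{4n}\int_0^p\frac2{2-s}\,\frac{(p-s)\rho_*^{n-1}}{(1-sc)^2}\,\Psi(\eta)\,ds,\qquad\Psi(\eta)=\sum_{a=0}^{n-1}\big(\eta^a-\eta^{n-1-a}\big)^2 .$$

It remains to prove $E\le F$ on $[-\frac1{n-1},1]$. Both vanish at $c_*$.

### B.4 The scalar inequality

Fix $c\ne c_*$ and put

$$y=\frac{1-pc}r,\qquad B(y)=y^n-1-n(y-1)\ge0,\qquad\theta=\frac{(1-c_*)(2c_*-1)}n .$$

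Equations (3) and (7) give

$$1-c=(1-c_*)\big(1+h_*(y-1)\big),\qquad\frac{(1-c_*)M}{2K_*}\le\frac\theta{c_*}. \tag{14}$$

We compare both $F$ and $E$ with $B(y)$.

**Lower bound on $F$.** As functions of $c$, both $F$ and $B$ vanish at $c_*$ together with their first derivatives. By (2), the ratio of second derivatives in $c$ is

$$\frac{(cF)''}{B''}=\frac{r^n}n\Big(h-\frac{2R}p\Big).$$

It increases with $c$ and equals $\theta$ at $c_*$. In particular, $F''/B''=\theta/c_*$ at $c_*$. The second form of (2) shows that $F''/B''$ is a positive constant times $n(n-1)^2-p\,\sigma''(R)/R^{n-2}$, which increases with $R$. Integrating twice from $c_*$, and using $c\le1$, gives

$$F(c)\ge\frac\theta{c_*}B(y)\quad(c<c_*),\qquad F(c)\ge\theta B(y)\quad(c>c_*). \tag{15}$$

**Preparing the integral.** Put $\xi=(p-s)/(1-sc)$, so that $\rho=1-c\xi$ and $\eta=y\xi/\xi_*$. As $s$ runs from $0$ to $p$, $\eta$ runs monotonically from $y$ to $1$, with $-d\eta/(\eta-1)=\rho\,ds/(p-s)$. Thus

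$$E(c)=\frac{1-c}{4n}\int_1^y\frac{2K(c)}{2-s}\,\frac{\xi^2\rho_*^{n-1}}\rho\,\Psi(\eta)\,\frac{d\eta}{\eta-1}. \tag{16}$$

We need two bounds on the integrand. First, summing the geometric series gives, for $\eta>0$,

$$\frac{2\sigma(\eta)B(\eta)}{1+\eta}-\Psi(\eta)=\frac{2\big(n(1+\eta^{n-1})-2\sigma(\eta)\big)}{1+\eta}\ge0. \tag{17}$$

The sign follows from $\eta^a+\eta^{n-1-a}\le1+\eta^{n-1}$.

Second, for $\gamma\in[-\frac1{n-1},1]$ and $0\le\zeta\le\xi_*$,

$$\frac2{2-s}\,\zeta^2(1-\gamma\zeta)^{n-2}\le\frac M{K(\gamma)^2}. \tag{18}$$

To see this, apply AM–GM to two copies of $K(\gamma)\zeta/2$ and $n-2$ copies of $1-\gamma\zeta$:

$$K(\gamma)^2\zeta^2(1-\gamma\zeta)^{n-2}\le4\Big(\frac{n-2+\xi_*}n\Big)^n\le Me^{-(p-\xi_*)}.$$

By (6), $p-\xi_*=sr/(1-sc_*)\ge s/(2-s)$. The exponential is therefore at most $1-s/2$, which proves (18).

**The case $c<c_*$.** Here $y>1$, $\xi\le\xi_*$ and $\rho_*\le1-c_*\xi\le\rho$. Consequently,

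$$\rho_*^{n-1}\sigma(\eta)=\sum_{a=0}^{n-1}\rho^a\rho_*^{n-1-a}\le\frac n{c_*-c}\int_c^{c_*}(1-\gamma\xi)^{n-1}d\gamma .$$

Bound one factor $1-\gamma\xi$ by $\rho$ and apply (18):

$$\frac{2K(c)}{2-s}\,\frac{\xi^2\rho_*^{n-1}\sigma(\eta)}\rho\le\frac{nMK(c)}{c_*-c}\int_c^{c_*}\frac{d\gamma}{K(\gamma)^2}=\frac{nM}{K_*}.$$

Let $V(u)=B(1+u)/u=\sum_{j\ge1}\binom n{j+1}u^j$. By (16) and (17),

$$E(c)\le\frac{(1-c)M}{2K_*}\int_0^{y-1}\frac{V(u)}{2+u}\,du. \tag{19}$$

Comparing coefficients shows that

$$(2+u)uV'-\big(1+(n-1)u\big)V=\binom n2u+\sum_{j\ge3}(j-2)\binom n{j+1}u^j .$$

It follows that $(2+u)uV'\ge(1+h_*u)V$ on $[0,y-1]$. For $n\ge5$ this is immediate from $h_*\le n-1$. For $n=4$, (6) gives $u\le5/3$ and $h_*-3\le1/4$, so

$$(h_*-3)uV\le\tfrac14(6u^2+4u^3+u^4)\le6u+u^3,$$

which is what is required.

Since $u/(1+h_*u)$ is increasing, the derivative of $uV/(1+h_*u)$ is at least $uV'/(1+h_*u)$, and hence at least $V/(2+u)$. The integral in (19) is therefore at most $B(y)/(1+h_*(y-1))$. By (14) and (15),

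$$E(c)\le\frac{(1-c_*)M}{2K_*}B(y)\le\frac\theta{c_*}B(y)\le F(c).$$

**The case $c>c_*$.** Here $0<y\le\eta\le1$. We use three facts:

- Since $2\sigma(\eta)\le n(1+\eta)$, equation (17) gives $\Psi(\eta)\le nB(\eta)$.
- Convexity gives $B(\eta)/(1-\eta)\le B(y)/(1-y)$.
- We have $\xi^2\rho_*^{n-1}/\rho=\eta y^{-2}\xi_*^2\rho_*^{n-2}$, to which (18) applies with $\gamma=c_*$ and $\zeta=\xi_*$.

Substituting in (16),

$$E(c)\le\frac{(1-c)K(c)M}{4y^2K_*^2}B(y).$$

Since $h_*\ge2$, equation (14) gives $1-c\le(1-c_*)y^2$. Also $K(c)\le K_*/c_*$ and $2c_*^2>1$. Hence

$$E(c)\le\frac{(1-c_*)M}{4c_*K_*}B(y)\le\frac\theta{2c_*^2}B(y)\le F(c).$$

**Thus $S(p_n)\succeq0$, which completes the induction and proves Theorem 1.** ∎

## C From operators to distributions

If $\mathcal S$ annihilates a nonzero finite signed measure, that measure has total mass zero. Its normalized positive and negative parts are then mutually singular distributions with the same image. So leaking is equivalent to having such a null measure.

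### C.1 Compact pipelines

Suppose that $p<p_n$ and $\mathcal S\nu=0$. For a bounded continuous function $f$, define the continuous function $\varphi(g)=\int f(gx)\,d\nu(x)$ on $G$. If $k$ is the random group element applied by the whole pipeline, then

$$\mathbb E\,\varphi(gk)=\int f(gx)\,d(\mathcal S\nu)(x)=0 .$$

The left side is $S(p)\varphi$ in the right regular representation on $L^2(G)$. By Theorem 1, $\varphi=0$. Evaluating at the identity gives $\int f\,d\nu=0$ for every $f$, so $\nu=0$. This proves Theorem 2(a).

### C.2 Reflections and pixel permutations

Consider the signed density $\langle v,x\rangle$ on the unit ball of $\mathbb R^d$. The shuffled flips of Section 2.2 send it to $\langle S(p)v,x\rangle$. For $p\in[p_n,1)$, choose $c$ with $F_p(c)=0$ and take $v=e$. For $p=1$, take all $v_i$ equal. This proves Theorem 2(b).

For (c), fix $q\in(p_n,1)$ with $q<p_n+\varepsilon$. Take the reflections $g_i$ of $\mathbb R^n$ with $c=c_*$, so that $\langle e,S(q)e\rangle<0$. Sample $X_1,\dots,X_m$ independently and uniformly from the unit ball.

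For each $i$, divide the half-ball $\langle v_i,x\rangle>0$ into finitely many cells of diameter at most $\delta$. Pair as many points as possible in each cell with points in its mirror image, and leave the others fixed. This defines an involutive permutation matrix $\pi_i$. By the law of large numbers, the unpaired fraction tends to zero.

Define $L:\mathbb R^n\to\mathbb R^m$ by $(Lv)_k=\sqrt{(n+2)/m}\,\langle v,X_k\rangle$. Taking $\delta$ small and then $m$ large makes $\|L^*L-I\|$ and all $\|\pi_iL-Lg_i\|$ arbitrarily small. The operator $\tilde S$ formed from the projections $(I-\pi_i)/2$ then satisfies $\langle Le,\tilde S(q)Le\rangle<0$.

By continuity and Theorem 1, $\tilde S(p)$ is singular for some $p\in[p_n,q)$. It is the transition matrix of the shuffled pixel flips on the $m$ images that have a single lit pixel. This proves Theorem 2(c). ∎

### C.3 Brightness and contrast

Identify constant gray images with $\mathbb R$, and consider an even signed density $f$ with Fourier transform $\hat f(\omega)=\psi(\log|\omega|)$. Brightness of variance $\tau^2$ multiplies $\psi$ by $m(u)=\exp(-\tau^2e^{2u}/2)$. Contrast acts on $\psi$ as the convolution $\Gamma$ with a centered Gaussian density $g$. With $q=1-p$, the shuffled pair acts on $L^2(\mathbb R)$ as

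$$T(p)=q^2I+pq(m+\Gamma)+\tfrac{p^2}2(m\Gamma+\Gamma m).$$

**A null vector.** Write $\frac12(m\Gamma+\Gamma m)=\sqrt m\,\Gamma\sqrt m+J$, where $J$ has kernel

$$\tfrac12\big(\sqrt{m(u)}-\sqrt{m(v)}\big)^2g(u-v).$$

The function $\sqrt m$ approaches its limits at $\pm\infty$ at least exponentially fast. This kernel is therefore square integrable, even after multiplication by $1+|v|$. Hence $T(p)=T_0+p^2J$ with $T_0\succeq q^2I$ and $J$ compact.

The operator $T(1)$ has the continuous kernel $\frac12(m(u)+m(v))g(u-v)$. Its $2\times2$ minor at the points $u,u+1$ is negative for large $u$, because $m(u+1)/m(u)\to0$. So $T(1)$ is not positive semidefinite.

By continuity, the bottom of the spectrum of $T(p)$ is zero for some $p<1$, and $p\ge p_2$ by Theorem 1. Compact perturbations preserve the essential spectrum, which therefore lies in $[q^2,\infty)$. Thus zero is an eigenvalue, with a real eigenfunction $\psi$.

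**Integrability.** Let $w_N(u)=\min(1+|u|,N)$. Then

$$T_0(w_N\psi)=[T(p),w_N]\psi-p^2Jw_N\psi .$$

The kernel of the commutator is bounded by $|u-v|g(u-v)$, so the right side is bounded in $L^2$ uniformly in $N$. Hence $(1+|u|)\psi\in L^2$. Differentiating the identity

$$\psi=-\frac{pq\,\Gamma\psi+\frac{p^2}2(m\Gamma\psi+\Gamma m\psi)}{q(q+pm)}$$

and using the boundedness of $m'$ gives $(1+|u|)\psi'\in L^2$ as well.

Split $\psi=\sum_{k\in\mathbb Z}\psi_k$ using a partition of unity made of integer translates of a smooth, compactly supported function. By Cauchy–Schwarz, $\sum_k\|\psi_k\|_{H^1}<\infty$.

The function $\omega\mapsto\psi_k(k+\log|\omega|)$ is supported in a fixed compact set away from zero and has $H^1$ norm $O(\|\psi_k\|_{H^1})$. By Plancherel and Cauchy–Schwarz, it is the Fourier transform of a function with $L^1$ norm $O(\|\psi_k\|_{H^1})$. Dilating the frequency variable does not change that $L^1$ norm, so the same holds for $\psi_k(\log|\omega|)$.

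Summing over $k$ gives a nonzero real $f\in L^1$ with $\hat f(\omega)=\psi(\log|\omega|)$. It satisfies $\mathcal Sf=0$, which proves Theorem 3. ∎
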